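# The Price of Optimal Regularization: Tuning One Norm Can Cost a Power of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The best amount of regularization depends on the unknown parameter, so it has to be learned from data. We ask how much risk this must cost, uniformly over the parameter, in Gaussian models with $d$ parameters and $n$ observations. For one quadratic regularizer the cost is known to be $O(1/n)$ in every dimension. We prove that for convex regularizers it can be polynomially larger: there is a norm for which every estimator, at every sample size, loses $d^{1/4-o(1)}/n$ to the optimally tuned one. This holds even when only two regularization strengths are allowed, so the logarithmic aggregation bounds for affine estimators do not extend to convex regularization. We give an upper bound of $O(\sqrt{d\log d}/n)$ for any single convex regularizer. We also show that $b$ quadratic regularizers, with $2\le b\le\sqrt d$, have worst-case cost $\Theta(b\log d/n)$, and that two smooth convex regularizers can cost the entire unregularized risk.

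## 1 Introduction

A regularizer defines a family of estimators, indexed by its strength. Theory often describes the best member of this family, the *oracle*, whose choice requires knowledge of the truth. A learner must instead use one sample both to choose the strength and to fit the model.

Liang, Bach, Bouchard and Jordan [17] asked whether an implementable estimator can perform nearly as well as the oracle. For smooth problems they showed that a plugin rule loses only $O(n^{-2})$ at a fixed nondegenerate distribution. The coefficient diverges as the assumption behind the regularizer becomes correct, which is where regularization helps most. Uniform guarantees are available for linear methods. One can compete with $M$ linear smoothers at cost $O(\log M/n)$ [16, 10, 9, 4], and with an arbitrarily fine grid of ridge estimators at cost $O(1/n)$ [5]. Estimators built from convex regularizers are nonexpansive functions of the data, as ridge estimators are, so one might expect similar guarantees for them.

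We address two questions: (1) does convexity make tuning cheap, and (2) how does the cost grow with the number of regularization parameters? Our main result answers the first in the negative. The idea is to place two priors just below a spectral phase transition. The data cannot tell them apart, but their posterior means differ substantially, and both posterior means lie almost exactly on the path of one convex regularizer. Section 2 presents the theory and Section 3 gives applications.

## 2 General theory

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp a'$ means $ca\le a'\le Ca$.

### 2.2 Setup

We observe $n$ independent points from $\mathcal N(\theta,I_d)$ and use the loss $\ell(x;t)=\frac12|x-t|^2$. Given convex functions $r_1,\dots,r_b:\mathbb R^d\to\mathbb R$ and $\lambda\in[0,\infty)^b$, the *regularized estimator* minimizes the empirical risk plus $\sum_j\lambda_jr_j$.

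The sample mean is sufficient, and rescaling by $\sqrt n$ reduces the problem to $n=1$:
$$
Y=\theta+Z,\quad Z\sim\mathcal N(0,I_d),\qquad 
\hat\theta^\lambda(y)=\operatorname*{argmin}_t\ \tfrac12|y-t|^2+\sum_{j=1}^b\lambda_jr_j(t). \tag{1}
$$
For norms and quadratic forms, the rescaling only changes $\lambda$. Linear regression with a fixed design of full column rank, Gaussian noise and prediction loss also reduces to (1).

We will use two standard facts [18]. First, $\hat\theta^\lambda(y)=t$ exactly when $y-t$ is a subgradient of $\sum_j\lambda_jr_j$ at $t$. Second, $\hat\theta^\lambda$ is $1$-Lipschitz.

Let $R(\hat\theta,\theta)=\mathbb E|\hat\theta(Y)-\theta|^2$.

**Definition 1 (Price of tuning).** The price of $r=(r_1,\dots,r_b)$ is
$$
\Pi(r)=\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R^d}\Big[R(\hat\theta,\theta)-\inf_\lambda R(\hat\theta^\lambda,\theta)\Big].
$$

The outer infimum is over all estimators. They may select a value of $\lambda$, combine several values, or ignore the regularizers. At sample size $n$, a price $\Pi$ corresponds to a difference of $\Pi/(2n)$ in expected loss. The estimator $Y$ shows that $\Pi\le d$. Table 1 summarizes the results.

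| Regularizers | $b=1$ | $2\le b\le d$ |
|---|---|---|
| Quadratic forms | $O(1)$ on every grid [5] | between $c\,b\log(ed/b)$ and $C\,b\log(ed)$ |
| Convex functions | between $d^{1/4-o(1)}$ and $C\sqrt{d\log(ed)}$ | exactly $d$ |

*Table 1: The supremum of the price over each class of regularizers.*

### 2.3 An upper bound for one regularizer

We begin with what data splitting achieves.

**Theorem 1.** *For every convex $r:\mathbb R^d\to\mathbb R$, we have $\Pi(r)\le C\sqrt{d\log(ed)}$, where $C$ is absolute.*

Proof: see Appendix A. Setting aside a fraction $\tau^2$ of the information increases the oracle risk by $O(\tau^2d)$. Choosing a point on the regularization path with this fraction costs $O(\tau^{-2}\log d)$, and the theorem balances the two terms.

For quadratic regularizers, splitting can be avoided and the power of $d$ disappears. We now show that in general no method removes it.

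### 2.4 A polynomial lower bound

The following theorem is our main result.

**Theorem 2.** *Let $\alpha<1/4$. For all sufficiently large $d$, there are a norm $r$ on $\mathbb R^d$ and two strengths $\lambda_1,\lambda_2>0$ such that every estimator $\hat\theta$ satisfies*
$$
\sup_{\theta\in\mathbb R^d}\Big[R(\hat\theta,\theta)-\min_{k=1,2}R(\hat\theta^{\lambda_k},\theta)\Big]\ \ge\ d^{\alpha}. \tag{2}
$$
*In particular, $\Pi(r)\ge d^\alpha$. The same statement holds with an infinitely differentiable convex function in place of the norm.*

The proof is in Appendix B. It starts from the following inequality. Take priors $\pi_1,\pi_2$ with finite second moments, marginal densities $f_1,f_2$ for $Y$, and posterior means $\mu_1,\mu_2$. Under $\pi_k$, the average risk of $\hat\theta$ is the Bayes risk plus $\int|\hat\theta-\mu_k|^2f_k$. Average over $k$ and use $|t-\mu_1|^2+|t-\mu_2|^2\ge\frac12|\mu_1-\mu_2|^2$. This shows that the left side of (2) is at least
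$$
\frac14\int\min(f_1,f_2)\,|\mu_1-\mu_2|^2\;-\;\frac12\sum_{k=1}^2\int|\hat\theta^{\lambda_k}-\mu_k|^2f_k. \tag{3}
$$

Three properties make (3) large. We describe them informally.

- *The marginals overlap.* Each $f_k$ is a Gaussian density, reweighted by the likelihood ratio for a rank-one spike in a matrix whose entries are linear in $y$. Both spike strengths are about $1-\eta$, where $1$ is the detection threshold. They are close enough that $f_1\asymp f_2$ at typical points.

- *The posterior means disagree.* We have $\mu_1-\mu_2=\nabla\log(f_1/f_2)$. Changing the noise level by order $\eta$ crosses the threshold, so the likelihood ratio is very sensitive to the data. Its logarithm is bounded, yet the squared gradient is almost of order $1/\eta$.

- *Convex regularization reproduces the posterior means.* Each $\mu_k$ is the ridge estimator $y/2$ plus a resolvent term. The part of its derivative that comes from the edge of the spectrum has size about $1/(d\eta^4)$. For $\eta\gg d^{-1/4}$, this allows $\mu_k$ to be approximated at typical points by the estimator of a convex regularizer. The two regularizers are then merged into one.

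### 2.5 Several quadratic regularizers

Suppose that $r_j(t)=\frac12t^\top Q_jt$ with $Q_j\succeq0$. Then $\hat\theta^\lambda=S_\lambda Y$, where $S_\lambda=(I+\sum_j\lambda_jQ_j)^{-1}$. We assume neither that the $Q_j$ commute nor any bound on their eigenvalues.

Let $\mathcal S$ be the closure of $\{S_\lambda\}$. For a probability measure $w$ on $\mathcal S$, put $\theta_w=\int SY\,dw(S)$. We apply $Q$-aggregation [22, 9, 4] to the whole family, returning $\theta_{\hat w}$ for a minimizer $\hat w$ of
$$
H(w)=\tfrac12|Y-\theta_w|^2+\int\Big(\tfrac12|Y-SY|^2+2\operatorname{tr}S\Big)dw(S). \tag{4}
$$

**Theorem 3.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) If $b\le d$, then for every $\theta$,*
$$R(\theta_{\hat w},\theta)\le\inf_\lambda R(\hat\theta^\lambda,\theta)+Cb\log(ed).$$
*This also holds for symmetric $Q_j$, with $\lambda$ ranging over any subset of $\mathbb R^b$ on which $\sum_j\lambda_jQ_j\succeq0$.*

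*(b) If $2\le b\le d$, there are diagonal matrices $Q_j\succeq0$ with $\Pi(r)\ge cb\log(ed/b)$.*

Proof: see Appendix C. The bounds match up to constants whenever $2\le b\le d^{a}$ for a fixed $a<1$. In particular, the dimension-free guarantee for one quadratic regularizer already fails for two.

### 2.6 Several convex regularizers

For general convex functions, the number of regularization parameters does not control the price.

**Proposition 1.** *For every $d$, the supremum of $\Pi(r_1,r_2)$ over pairs of smooth convex functions equals $d$.*

*Proof.* Write a point as $(t,u)\in\mathbb R\times\mathbb R^{d-1}$. Take a finite set $P$ whose points have distinct first coordinates, all in $(-T,T)$. Choose a smooth, compactly supported $h:\mathbb R\to\mathbb R^{d-1}$ whose graph contains $P$. With $K=1+\sup|h''|$, define
$$
r_1=\tfrac K2(t+T)^2+\sqrt{1+|u-h(t)|^2},\qquad r_2=\tfrac K2(t-T)^2 .
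$$
The Hessian of the square-root term is at least $-|h''(t)|\,e_1e_1^\top$, so $r_1$ is convex.

For $a\in(0,1)$, the unique minimizer of $ar_1+(1-a)r_2$ is $p=(t_0,h(t_0))$, where $t_0=(1-2a)T$. With $\lambda=s(a,1-a)$ and $s\to\infty$, we have $\hat\theta^\lambda(y)\to p$ and $|\hat\theta^\lambda(y)-p|\le|y-p|$. Hence the oracle risk at $\theta$ is at most $\operatorname{dist}(\theta,P)^2$.

Under the prior $\mathcal N(0,\sigma^2I)$, a suitable $P$ makes the average of this bound arbitrarily small. The Bayes risk is $d\sigma^2/(1+\sigma^2)$. Let $\sigma\to\infty$. $\square$

## 3 Some applications of the theory

### 3.1 Gaussian mean estimation

For the regularizer $\frac12|t|^2$ and a fixed $\theta\ne0$, the reweighted plugin rule of [17] loses asymptotically $2(d-1)/(|\theta|^2n^2)$ to the oracle.

Now use the norm from Theorem 2. By homogeneity, the same norm gives a lower bound at every sample size: each estimator loses at least $d^\alpha/(2n)$ in the worst case over $\theta$. This applies to plugin rules, cross-validation, unbiased risk estimation and empirical Bayes alike. Thus the uniform cost of tuning depends on the geometry of the regularizer, even when there is only one number to tune.

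### 3.2 Aggregation of nonlinear estimators

Given $M$ affine estimators whose linear parts have operator norm at most one, some estimator has risk within $C\log M$ of the best of them, for every $\theta$ [4]. Theorem 2 rules out an extension to $1$-Lipschitz estimators. It does so for $M=2$, for estimators that minimize strongly convex objectives, and even if the remainder is multiplied by any power of $\log d$.

### 3.3 Multi-task linear regression

Consider $K$ regression tasks with coefficients $\Theta=(\theta^1,\dots,\theta^K)\in\mathbb R^{p\times K}$. Task $k$ has its own fixed design $X_k$ of full column rank and independent standard Gaussian noise. As in [17], we regularize by $\operatorname{tr}(\Lambda\Theta^\top\Theta)$, where $\Lambda\succeq0$ is a matrix of task affinities. We measure error by $\sum_k|X_k(\hat\theta^k-\theta^k)|^2$.

The variables $(X_k^\top X_k)^{1/2}\theta^k$ put the problem in the form (1), with $d=Kp$ and $b=K(K+1)/2$. Use Theorem 3(a) if $b\le d$, and least squares otherwise. The resulting estimator is within $CK^2\log(eKp)$ of the best affinity matrix. The bound is uniform over coefficients and designs, and it needs no joint diagonalization.

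## 4 Related work and discussion

**Relationship to oracle inequalities.** Kneip [14] analyzed selection among ordered linear smoothers. Leung and Barron [16] obtained logarithmic remainders for projections, and [10, 9, 4] extended them to affine estimators. The closest positive result is that of Bellec and Yang [5], who removed the logarithm for a single quadratic regularizer. The deterministic step in our proof of Theorem 3 comes from [4, 5].

For nonlinear estimators, Tibshirani and Rosset [24] and Bellec and Zhang [6] study selection by Stein's unbiased risk estimate. The latter obtain remainders polynomial in the dimension for Lipschitz estimators and give a lower bound for that selection rule. Theorem 2 applies to every procedure. We know of no earlier polynomial lower bound of this kind for convex regularization. Theorem 1 is a short application of Gaussian sample splitting [19] and exponential weights [11].

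**Relationship to hyperparameter tuning.** The analyses in [17, 8] keep the distribution fixed while the sample grows. Solnon, Arlot and Bach [23] prove oracle inequalities for multi-task regression over finite or jointly diagonalizable families. Balcan, Goyal and Sharma [3] study tuning across a distribution of tasks. Bounding covering numbers by algebraic degree, as we do in Appendix C, is an established technique; see [26].

**Relationship to spiked random matrices.** Our construction uses the spectral transition of [1]. The associated likelihood ratio is the partition function of the spherical spin glass [15]. Its approximation by a log-determinant appears in [20, 2], and the second-moment calculation is standard [21]. The link between posterior means and the sensitivity of relative entropy to noise is developed in [25]. Gribonval [13] showed that Gaussian posterior means minimize penalized objectives, generally with nonconvex penalties. The new step here is to use the near-critical regime to obtain large disagreement between posterior means while keeping the penalty convex.

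**Last remarks.** We have not determined the exponent for one convex regularizer: it lies between $1/4$ and $1/2$. The norm in Theorem 2 is specially constructed, so the prices of the lasso and of the trace norm are not settled here. Our upper bounds assume Gaussian noise of known variance, and we do not claim that (4) can be minimized efficiently when $b$ is large.

## A Proof of Theorem 1

Write $D_\lambda(y)=|y-\hat\theta^\lambda(y)|^2$. This is continuous in $\lambda$, and $D_0=0$. The point $\hat\theta^\lambda(y)$ is the projection of $y$ onto the convex set $\{r\le r(\hat\theta^\lambda(y))\}$, which contains $\hat\theta^{\lambda'}(y)$ for $\lambda'\ge\lambda$. Therefore
$$|\hat\theta^{\lambda'}(y)-\hat\theta^\lambda(y)|^2\le D_{\lambda'}(y)-D_\lambda(y).$$
Let $\mathcal C(y)$ consist of the points of the path at which $D_\lambda(y)\in\{0,1,\dots,16d\}$. It has at most $16d+1$ elements and contains $y$. Every point of the path with $D_\lambda(y)\le16d$ is within distance $1$ of it. If $D_\lambda(y)>16d$, then $|\hat\theta^\lambda(y)-\theta|\ge4\sqrt d-|y-\theta|$. In both cases,
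$$
\min_{t\in\mathcal C(y)}|t-\theta|\le|\hat\theta^\lambda(y)-\theta|+1+2\big(|y-\theta|-2\sqrt d\big)_+ . \tag{5}
$$

Let $\tau^2=\sqrt{\log(ed)/d}\le1$, and draw an independent $\xi\sim\mathcal N(0,I)$. The vectors $Y_1=Y+\tau\xi$ and $Y_2=Y-\xi/\tau$ are independent, and $Y_1$ has the law of $\theta+\sqrt{1+\tau^2}\,Z$. By (5), the Lipschitz property and Gaussian concentration,
$$
\Big(\mathbb E\min_{t\in\mathcal C(Y_1)}|t-\theta|^2\Big)^{1/2}\le R(\hat\theta^\lambda,\theta)^{1/2}+\tau^2\sqrt d+C .
$$

For $M$ fixed vectors and an observation from $\mathcal N(\theta,\sigma^2I)$, exponential weighting has risk within $4\sigma^2\log M$ of the best vector [11]. Apply this to $\mathcal C(Y_1)$ using $Y_2$. Since $\lambda=0$ has risk $d$, we only need to compete with values of $\lambda$ whose risk is at most $d$. The total excess is then at most
$$C(\tau^2d+\sqrt d)+4(1+\tau^{-2})\log(16d+1)\le C\sqrt{d\log(ed)}.$$
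Averaging the estimator over $\xi$ removes the randomization without increasing the risk. $\square$

## B Proof of Theorem 2

Fix $\varepsilon\in(0,1/100)$ with $1/4-5\varepsilon>\alpha$. Throughout, $d$ is large. A quantity is *negligible* if it is $O(d^{-D})$ for every $D$. Set
$$
m=\lfloor d/\log d\rfloor,\quad \eta=d^{-1/4+\varepsilon},\quad\kappa=\eta^2/4,\quad\beta_1=1-\eta,\quad\beta_2=\beta_1-\eta d^{-2\varepsilon}.
$$
We will repeatedly use
$$d^\varepsilon/\eta=d^{1/4},\qquad m\eta^3\ge d^{1/4},\qquad m\eta^4\ge d^{3\varepsilon}.$$

### B.1 Two priors

Let $A_1,\dots,A_d$ be independent $m\times m$ complex Hermitian matrices with density proportional to $e^{-\operatorname{tr}A^2/2}$. Define a linear map and its adjoint by
$$
\mathcal W(y)=\frac1{\sqrt{2md}}\sum_{i=1}^dy_iA_i,\qquad y\cdot\mathcal W^\top(X)=\operatorname{tr}(X\,\mathcal W(y)).
$$
Write $\rho=|y|/\sqrt{2d}$. For fixed $y\neq0$, the matrix $\mathcal W(y)/\rho$ is distributed as the Gaussian unitary ensemble (GUE) with entry variance $1/m$. The family $\{\mathcal W(u):u\perp y\}$ is independent of it.

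With $x$ uniform on the unit sphere of $\mathbb C^m$, let
$$
\mathcal Z_\beta(W)=\mathbb E_x\,e^{\beta m\,x^\dagger Wx},\qquad 
\bar G_\beta(W)=\nabla\log\mathcal Z_\beta(W)=\frac{\beta m\,\mathbb E_x\big[xx^\dagger e^{\beta m\,x^\dagger Wx}\big]}{\mathcal Z_\beta(W)} .
$$
Let $\gamma$ be the density of $\mathcal N(0,2I_d)$. For $k=1,2$, put
$$
\tau_k=\frac{\beta_k^2m}{2d},\qquad L_k(y)=e^{-\tau_k|y|^2/2}\,\mathcal Z_{\beta_k}(\mathcal W(y)),\qquad N_k=\int\gamma L_k,\qquad f_k=\frac{\gamma L_k}{N_k}.
$$
Note that $\tau_k|y|^2=m\beta_k^2\rho^2$ and $\tau_k\to0$.

Completing the square shows that $f_k$ is a mixture, over $x$, of Gaussians with covariance $(\frac12+\tau_k)^{-1}I\succ I$ and mean $(\frac12+\tau_k)^{-1}\beta_km\,\mathcal W^\top(xx^\dagger)$. Hence $f_k$ is the marginal density of $Y$ under a prior $\pi_k$ with finite moments. By Tweedie's formula, the posterior mean is
$$
\mu_k(y)=y+\nabla\log f_k(y)=(\tfrac12-\tau_k)y+\mathcal W^\top\big(\bar G_{\beta_k}(\mathcal W(y))\big). \tag{6}
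$$

### B.2 A convex surrogate

For $\beta\in[\beta_2,\beta_1]$ and Hermitian $W$, define
$$
F_\beta(W)=\max\big\{\operatorname{tr}(GW)+\log\det(G/\beta):\ 0\prec G\preceq\kappa^{-1}I,\ \operatorname{tr}G=\beta m\big\}.
$$
The objective is $\kappa^2$-strongly concave on the feasible set. So the maximizer $G_\beta(W)$ is unique and is $\kappa^{-2}$-Lipschitz in the Frobenius norm. The function $F_\beta$ is convex, with gradient $G_\beta$. Also $F_\beta(0)=0$ and $G_\beta(0)=\beta I$.

The maximizer $G$ is characterized by
$$
\operatorname{tr}\big((G'-G)(W+G^{-1})\big)\le0\quad\text{for every feasible }G'. \tag{7}
$$
In particular, if $z-W\succeq\kappa I$ and $\operatorname{tr}(z-W)^{-1}=\beta m$ for a real $z$, then
$$
G_\beta(W)=(z-W)^{-1},\qquad F_\beta(W)=m(\beta z-1-\log\beta)-\log\det(z-W). \tag{8}
$$

**Lemma 1.** *Let $G=G_\beta(W)$, let $a\ge-1$, and let $U$ be Hermitian. If $V=G^{1/2}UG^{1/2}-aI$ satisfies $\|V\|\le\frac12$, then*
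$$
F_\beta\big((1+a)W+U\big)\le F_\beta(W)+\operatorname{tr}\big(G(aW+U)\big)+\|V\|_F^2 .
$$

*Proof.* Take a feasible $G'$ and put $X=G^{-1/2}G'G^{-1/2}$. Its objective value at $(1+a)W+U$, minus the first two terms on the right, is
$$
(1+a)\operatorname{tr}((G'-G)W)+\operatorname{tr}((G'-G)U)+\log\det X .
$$
By (7), this is at most $\operatorname{tr}((X-I)(V-I))+\log\det X$. The maximum over $X\succ0$ is attained at $X=(I-V)^{-1}$. It equals $-\operatorname{tr}V-\log\det(I-V)$, which is at most $\|V\|_F^2$. $\square$

From now on, $G_k$ and $\bar G_k$ denote $G_{\beta_k}(\mathcal W(y))$ and $\bar G_{\beta_k}(\mathcal W(y))$.

### B.3 Choosing the matrices

Let $\mathrm{sc}_\rho$ be the semicircle law on $[-2\rho,2\rho]$. Define the *typical set* $\mathcal T$, which depends on the $A_i$, as the set of $y$ satisfying three conditions.

- **(T1)** $\big||y|^2-2d\big|\le\sqrt d\log d$.
- **(T2)** $\|\mathcal W(y)\|\le2\rho+d^{-1/2}$. Moreover, for every $t$, the number of eigenvalues of $\mathcal W(y)$ in $(-\infty,t]$ is within $d^\varepsilon$ of $m\,\mathrm{sc}_\rho((-\infty,t])$.
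- **(T3)** For each $X\in\{G_1,G_2,G_1-G_2,\bar G_1-G_1,\bar G_2-G_2\}$, the component of $\mathcal W^\top(X)$ orthogonal to $y$ has squared norm between $\|X\|_F^2/(4m)$ and $\|X\|_F^2/m$.

Condition (T1) implies $\rho=1+o(\eta^2)$.

We use the rigidity theorem [12, Theorem 2.2] in the following form. For each fixed $\delta>0$, except with negligible probability, an $m\times m$ GUE matrix has norm at most $2+m^{-2/3+\delta}$, and its eigenvalue counting function is uniformly within $m^\delta$ of $m$ times the semicircle distribution function.

**Lemma 2.** *There is a choice of $A_1,\dots,A_d$ such that, for $k=1,2$:*

*(a) $\|\mathcal W(u)\|_F\le\sqrt m\,|u|$ for all $u$, and $|\mathcal W^\top(I)|\le1$;*

*(b) $N_1\ge\frac14$ and $\int_{\mathcal T^c}\gamma L_k\le d^{-20}$;*

*(c) $\|G_k^{1/2}\mathcal W(u)G_k^{1/2}\|_F\le|u|/4$ whenever $\frac12\sqrt d\le|y|\le5\sqrt d$ and $u\perp y$.*

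*Proof.* (a) Chi-square bounds give $\sum_i\|A_i\|_F^2\le2m^2d$ and $\sum_i(\operatorname{tr}A_i)^2\le2md$, except with negligible probability. These imply (a).

(b) Fix $y$ satisfying (T1). By rigidity, (T2) fails with negligible probability. Each $X$ in (T3) is a function of $\mathcal W(y)$. Conditionally on $\mathcal W(y)$, the squared norm in (T3) therefore has the law of $\|X\|_F^2\chi^2_{d-1}/(2md)$. So (T3) also fails with negligible probability. Both bounds are uniform in $y$.

Gaussian integration over the $A_i$ gives $\mathbb EL_k(y)=1$ and
$$
\mathbb EL_k(y)^2=\mathbb E_{x,x'}\,e^{\beta_k^2\rho^2m|x^\dagger x'|^2}\le\int_0^1e^{(1-\eta)mq}(m-1)(1-q)^{m-2}dq\le\frac m{m\eta-2}\le\frac2\eta .
$$
The $\gamma$-probability that (T1) fails is negligible. By Cauchy–Schwarz on the remaining $y$, the quantity $\mathbb E\int_{\mathcal T^c}\gamma L_k$ is negligible. Markov's inequality gives the second part of (b), except with negligible probability.

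The integral of $\gamma L_1$ over the set (T1) has mean at least $\frac12$ and second moment at most $2/\eta$. By the Paley–Zygmund inequality, $N_1\ge\frac14$ with probability at least $\eta/32$.

(c) Fix $y$ and a unit vector $u\perp y$, and condition on $\mathcal W(y)$. Then $\mathcal W(u)=A/\sqrt{2md}$, with $A$ distributed as $A_1$. The map $A\mapsto\|G_k^{1/2}AG_k^{1/2}\|_F$ is $\kappa^{-1}$-Lipschitz and has mean square $(\operatorname{tr}G_k)^2\le m^2$. By Gaussian concentration, with probability at least $1-e^{-d\log^2d/2}$,
$$
\|G_k^{1/2}\mathcal W(u)G_k^{1/2}\|_F\le\frac{m+\kappa^{-1}\sqrt d\log d}{\sqrt{2md}}=o(1).
$$
Take a $d^{-10}$-net of the annulus and, for each net point $y$, a $\frac12$-net of the unit sphere of $y^\perp$. There are $e^{O(d\log d)}$ pairs, so a union bound applies. By linearity in $u$, the $o(1)$ bound holds for every net point $y$ and every unit $u\perp y$.

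Under (a), the function $(y,u)\mapsto\operatorname{tr}(G_k\mathcal W(u)G_k\mathcal W(u))$ has Lipschitz constant $O(\kappa^{-3}m^{3/2})=O(d^3)$ on $\{|u|\le1\}$. Given any $y$ in the annulus and a unit $u\perp y$, move $y$ to a nearest net point $y_0$ and project $u$ onto $y_0^\perp$. Both move by at most $d^{-10}$. This proves (c), except with negligible probability.

The negligible probabilities sum to less than $\eta/32$, so all the conclusions hold together for some choice of the matrices. $\square$

We fix this choice. The rest of the construction is deterministic.

### B.4 Estimates at typical points

Define $\zeta_k(y)=\mathcal W^\top(G_k)-\tau_ky$.

**Lemma 3.** *Uniformly over $y\in\mathcal T$:*

*(i) the quantities $F_{\beta_k}(\mathcal W(y))-\tau_k|y|^2/2$, $\ y\cdot\zeta_k$ and $|\zeta_k|^2$ are $O(d^{1/4})$;*

*(ii) $|\zeta_1-\zeta_2|^2\ge c\,d^{1/4-5\varepsilon}$;*

*(iii) $L_1(y)\asymp L_2(y)$;*

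*(iv) $|\mu_k(y)-y/2-\zeta_k|=o(1)$.*

*Proof.* Write $W=\mathcal W(y)$, with eigenvalues $w_i$. For $z>2\rho$, the transform $s(z)=\int(z-w)^{-1}d\,\mathrm{sc}_\rho(w)$ satisfies
$$
z=\rho^2s+\frac1s,\qquad -s'=\frac{s}{\sqrt{z^2-4\rho^2}},\qquad\int\log(z-w)\,d\,\mathrm{sc}_\rho(w)=-\log s+\frac{\rho^2s^2}2 . \tag{9}
$$
For $\beta\in[\beta_2,\beta_1]$, the solution of $s(z)=\beta$ is
$$z^0_\beta=\rho^2\beta+1/\beta=2\rho+(1-\rho\beta)^2/\beta=2+(1+o(1))\eta^2.$$

Let $z\in[2+\eta^2/2,\,2+2\eta^2]$. By (T1) and (T2), $z-W\succeq\kappa I$. Integrating by parts against the counting function gives
$$
\begin{aligned}
\operatorname{tr}(z-W)^{-1}&=ms(z)+O(d^\varepsilon\eta^{-2}),\\
\operatorname{tr}(z-W)^{-2}&=-ms'(z)+O(d^\varepsilon\eta^{-4})\asymp m/\eta,\\
\log\det(z-W)&=m\textstyle\int\log(z-w)\,d\,\mathrm{sc}_\rho(w)+O(d^\varepsilon\log d).
\end{aligned} \tag{10}
$$
Hence the equation $\operatorname{tr}(z-W)^{-1}=\beta m$ has a solution $z_\beta$ in this interval, with
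$$
m\,|z_\beta-z_\beta^0|\le Cd^\varepsilon/\eta=Cd^{1/4}. \tag{11}
$$
Thus (8) applies, and $\|G_k\|_F^2\asymp m/\eta$.

(i) Substituting (9)–(11) into (8) gives $F_\beta(W)=m\beta^2\rho^2/2+O(d^{1/4})$. Next,
$$y\cdot\zeta_k=\operatorname{tr}(G_kW)-m\beta_k^2\rho^2=m\beta_k(z_{\beta_k}-z_{\beta_k}^0)=O(d^{1/4}).$$
So the component of $\zeta_k$ along $y$ is $o(1)$. By (T3), the orthogonal component has squared norm $O(1/\eta)$.

(ii) We have $z^0_{\beta_2}-z^0_{\beta_1}\asymp\eta^2d^{-2\varepsilon}$. By (11), the same holds for $z_{\beta_2}-z_{\beta_1}$. By (T2), at least $cm\eta^3$ eigenvalues exceed $2-\eta^2$. On their eigenvectors, both $G_1$ and $G_2$ are at least $1/(3\eta^2)$. Since $G_1-G_2=(z_{\beta_2}-z_{\beta_1})G_1G_2$,
$$
\|G_1-G_2\|_F^2\ge c\,m\eta^3\cdot\eta^4d^{-4\varepsilon}\cdot\eta^{-8}=c\,m\,d^{1/4-5\varepsilon}.
$$
Now apply (T3).

(iii) Fix $\beta=\beta_k$, and write $g_i=1/(z_\beta-w_i)$ and $\sigma^2=\sum_ig_i^2\asymp m/\eta$. Let $E_i$ be independent standard exponential variables, and let $p$ be the density of $S=\sum_ig_iE_i$. The mean of $S$ is $\beta m$.

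In an eigenbasis of $W$, the vector $(|x_i|^2)_i$ is uniform on the simplex. The substitution $\xi_i=\beta m|x_i|^2$ gives
$$
\mathcal Z_\beta(W)=\frac{(m-1)!}{(\beta m)^{m-1}}\;e^{\beta mz_\beta}\Big(\prod_ig_i\Big)\,p(\beta m).
$$
By (8), for a constant $c_m$ depending only on $m$,
$$
\log\mathcal Z_\beta(W)=F_\beta(W)+\log\beta+\log p(\beta m)+c_m . \tag{12}
$$

We have $\max_ig_i^2/\sigma^2\le C/(m\eta^3)\to0$. By concavity of the logarithm, the characteristic function of $S$ has modulus
$$\prod_i(1+g_i^2t^2)^{-1/2}\le(1+\sigma^2t^2/4)^{-2}.$$
Fourier inversion, Lindeberg's theorem and dominated convergence now yield
$$
\sigma\,p(\beta m)\to(2\pi)^{-1/2},\qquad\sup|p'|\le C/\sigma^2 . \tag{13}
$$
In particular, the values of $p(\beta m)$ for $k=1,2$ are comparable.

Differentiating (8) and using (11) gives
$$\partial_\beta F_\beta(W)=m(z_\beta-1/\beta)=m\rho^2\beta+O(d^\varepsilon/\eta).$$
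So $F_\beta(W)-m\beta^2\rho^2/2$ varies by $O(d^{-\varepsilon})$ over $[\beta_2,\beta_1]$. Together with (12), this proves (iii).

(iv) By invariance under coordinate phases, $\bar G_k$ is diagonal in the eigenbasis of $W$. Its entries are
$$
\bar g_i=\mathbb E[g_iE_i\mid S=\beta m]=g_i\,\frac{\mathbb E\,p(\beta m-g_iE')}{p(\beta m)},
$$
where $E'$ is another standard exponential variable. The second equality holds because a size-biased exponential is a sum of two independent exponentials. By (13), $|\bar g_i-g_i|\le Cg_i^2/\sigma$.

It follows that $\|\bar G_k-G_k\|_F^2\le C\kappa^{-2}=o(m)$. By (T3), the component of $\mathcal W^\top(\bar G_k-G_k)$ orthogonal to $y$ is $o(1)$. Since $\operatorname{tr}(\bar G_k-G_k)=0$, its component along $y$ has size
$$
\frac{\big|\operatorname{tr}\big((\bar G_k-G_k)(z_\beta-W)\big)\big|}{|y|}\le\frac{C\sum_ig_i}{\sigma|y|}\le C\sqrt{m\eta/d}=o(1).
$$
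Now (iv) follows from (6). $\square$

### B.5 Constructing one regularizer

Put $\nu_1=0$ and $\nu_2=\log^2d/\sqrt d$, and define
$$
\Phi_k(y)=\tfrac12\big(\tfrac12-\tau_k-\nu_k\big)|y|^2+F_{\beta_k}(\mathcal W(y)),\qquad
\delta_k(y)=\nabla\Phi_k(y)=(\tfrac12-\nu_k)y+\zeta_k(y).
$$
By Lemma 3(iv),
$$
|\delta_k-\mu_k|^2=O(\log^4d)\quad\text{on }\mathcal T. \tag{14}
$$
The extra shrinkage $\nu_2$ separates the typical values of $\delta_1$ from those of $\delta_2$. This is what lets one regularizer serve for both.

**Lemma 4.** *There are a Lipschitz convex function $r^0:\mathbb R^d\to\mathbb R$ and strengths $\lambda_1=1$, $\lambda_2=\Lambda>1$ such that $\hat\theta^{\lambda_k}(y)=\delta_k(y)$ for all $y\in\mathcal T$ and $k=1,2$.*

*Proof.* Each $\Phi_k$ is differentiable and $\frac14$-strongly convex. So $\delta_k$ is a bijection, and its inverse $\nabla\Phi_k^*$ is $4$-Lipschitz, where $\Phi_k^*$ is the convex conjugate. Let $\psi_k=\Phi_k^*-\frac12|\cdot|^2$. Then
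$$
\nabla\psi_k(\delta_k(y))=y-\delta_k(y),\qquad\psi_k(\delta_k(y))=\tfrac12|y|^2-\Phi_k(y)-\tfrac12|y-\delta_k(y)|^2 . \tag{15}
$$

*Convexity.* We claim that $\tilde\psi_k=\max(\psi_k,d/5)$ is convex on the ball $\mathcal B=\{|t|<\sqrt d\}$. As it is continuous, it suffices to find a local supporting affine function at each point.

Let $t=\delta_k(y)\in\mathcal B$. By Lemma 2(a), $|\delta_k(0)|\le1$, so $|y|\le5\sqrt d$. If $\psi_k(t)\le d/5$, the constant $d/5$ is a supporting function. This covers the case $|y|\le\frac12\sqrt d$: there $\Phi_k(y)\ge-|y|$, and (15) gives $\psi_k(t)\le d/8+\sqrt d/2<d/5$.

Otherwise $y$ lies in the annulus of Lemma 2(c). Write any $h$ with $|h|\le1$ as $ay+u$, where $u\perp y$. In Lemma 1, with $U=\mathcal W(u)$, we have
$$\|V\|_F\le|u|/4+|a|\sqrt m\le|h|/2.$$
Adding the quadratic part of $\Phi_k$ gives $\Phi_k(y+h)\le\Phi_k(y)+t\cdot h+\frac12|h|^2$. Hence
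$$
\Phi_k^*(t+h)\ge(t+h)\cdot(y+h)-\Phi_k(y+h)\ge\Phi_k^*(t)+y\cdot h+\tfrac12|h|^2 .
$$
This says that $\psi_k(t+h)\ge\psi_k(t)+(y-t)\cdot h$, which proves the claim.

*Separation.* Let $y\in\mathcal T$. Then $|\delta_k(y)|^2=(\frac12+o(1))d$, so $\delta_k(y)\in\mathcal B$. By (15) and Lemma 3(i),
$$
\psi_k(\delta_k)=\tfrac12(\tfrac14-\nu_k^2)|y|^2+O(d^{1/4})=d/4+O(\sqrt d\log d).
$$
In particular, $y-\delta_k$ is a subgradient of $\tilde\psi_k$ at $\delta_k$.

Lemma 3(i) also gives $|\delta_2-\delta_1|^2=O(d^{1/4})$ and
$$(y-\delta_1)\cdot(\delta_2-\delta_1)=-\nu_2|y|^2/2+O(d^{1/4}).$$
Since $\nabla\Phi_1^*$ is $4$-Lipschitz,
$$
\psi_1(\delta_2)\le\psi_1(\delta_1)+(y-\delta_1)\cdot(\delta_2-\delta_1)+2|\delta_2-\delta_1|^2=d/4-(1+o(1))\sqrt d\log^2d .
$$
With $a_0=d/4-\frac12\sqrt d\log^2d$, we conclude that
$$\tilde\psi_1(\delta_1)\ge a_0+1,\qquad \tilde\psi_1(\delta_2)\le a_0-1.$$

*Merging.* Let $\Lambda=\sup_{\mathcal B}\tilde\psi_2$, and define on $\mathcal B$
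$$
r^0=\max\big(\tilde\psi_1-a_0,\ \tilde\psi_2/\Lambda\big).
$$
This function is convex and Lipschitz, and its second entry lies in $(0,1]$. For $y\in\mathcal T$, the first entry attains the maximum at $\delta_1(y)$, and the second attains it at $\delta_2(y)$. So $(y-\delta_k)/\lambda_k$ is a subgradient of $r^0$ at $\delta_k$.

Extend $r^0$ to $\mathbb R^d$ as the supremum of its supporting affine functions on $\mathcal B$. The extension is Lipschitz and retains these subgradients, so $\hat\theta^{\lambda_k}(y)=\delta_k(y)$. $\square$

### B.6 Completing the proof

By Lemma 2(b) and Lemma 3(iii), $N_1\asymp N_2$. Hence $f_k(\mathcal T^c)\le Cd^{-20}$, and $f_1\asymp f_2$ on $\mathcal T$. By Lemma 3(ii) and (iv), the first term of (3) is at least $c\,d^{1/4-5\varepsilon}$.

For the second term, (14) and Lemma 4 bound the contribution of $\mathcal T$ by $O(\log^4d)$. To bound the contribution of $\mathcal T^c$, we use three crude estimates:

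- $|\hat\theta^{\lambda_k}(y)|\le|y|+C\sqrt d$, by the Lipschitz property and comparison with one point of $\mathcal T$;
- $|\mu_k(y)|\le|y|+m^{3/2}$, by (6) and Lemma 2(a);
- $\int|y|^4f_k\le Cd^6$, by the mixture representation of $f_k$ and Lemma 2(a).

By Cauchy–Schwarz, the contribution of $\mathcal T^c$ is $O(d^3\cdot d^{-10})$. So (3) is at least
$$c\,d^{1/4-5\varepsilon}-C\log^4d,$$
which proves (2) for $r^0$. The argument is unchanged if the regularized estimators are only within $O(1)$ of $\delta_k$ on $\mathcal T$.

*A smooth regularizer.* Mollify $r^0$ to obtain a smooth convex $r$ with $\sup|r-r^0|\le1/(2\Lambda)$. By strong convexity of the objective in (1), each $\hat\theta^{\lambda_k}(y)$ moves by at most $1$. This proves the smooth version.

*A norm.* We add one coordinate. Consider the affine functions $t\mapsto v\cdot t+a$ that support $r^0$ at some point of $\mathcal B$. Their coefficients form a bounded set $\mathcal H$. After adding a constant to $r^0$, we may assume that all these functions are positive on $\mathcal B$. Choose $T\ge\Lambda\sup_{\mathcal H}|a|$, and define the seminorm
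$$
N(t,s)=\sup_{(v,a)\in\mathcal H}|v\cdot t+as/T|,\qquad(t,s)\in\mathbb R^{d}\times\mathbb R .
$$
It equals $r^0(t)$ on $\mathcal B\times\{T\}$.

For $y\in\mathcal T$, take the pair $(v,a)\in\mathcal H$ with $v=(y-\delta_k)/\lambda_k$ that supports $r^0$ at $\delta_k$. Then $(v,a/T)$ is a subgradient of $N$ at $(\delta_k,T)$. So the estimator with penalty $\lambda_kN$ maps $(y,\,T+\lambda_ka/T)$ to $(\delta_k,T)$, and $|\lambda_ka/T|\le1$.

Let $r=N+\Lambda^{-1}|\cdot|$, which is a norm on $\mathbb R^{d+1}$. The added term moves each estimator by at most $1$. By the Lipschitz property,
$$
\big|\hat\theta^{\lambda_k}(y,T+\xi)-(\delta_k(y),T)\big|\le|\xi|+2\qquad(y\in\mathcal T,\ \xi\in\mathbb R).
$$

Extend both priors by fixing the last coordinate at $T$. Its noise $\xi$ is independent of $y$, and the posterior means are $(\mu_k(y),T)$. The first term of (3) is unchanged. The second remains $O(\log^4d)$, by the last display on $\mathcal T$, and by the bound $|\hat\theta^{\lambda_k}(y,T+\xi)-(0,T)|\le|y|+|\xi|+C\sqrt d$ on $\mathcal T^c$. This proves (2) in dimension $d+1$ for all large $d$. $\square$

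## C Proof of Theorem 3

### C.1 Upper bound

Fix $\theta$ and $S_*\in\mathcal S$. Every $S\in\mathcal S$ satisfies $0\preceq S\preceq I$, so $B=S-S_*$ is symmetric with $\|B\|\le1$. Write $\|B\|_\theta^2=\|B\|_F^2+|B\theta|^2$.

*A deterministic inequality.* The criterion (4) is $\frac12|\theta_w|^2$ plus an affine function of $w$. So its value at the point mass on $S_*$ exceeds $H(\hat w)$ by at least $\frac12|S_*Y-\theta_{\hat w}|^2$. Expanding the squares gives
$$
|\theta_{\hat w}-\theta|^2-|S_*Y-\theta|^2\le\sup_{B\in\mathcal S-S_*}\Big[2(Z\cdot BY-\operatorname{tr}B)-\tfrac12|BY|^2\Big]. \tag{16}
$$

*A packing bound.* The coordinates of $\lambda\mapsto(S_\lambda,S_\lambda\theta)$ are ratios of polynomials of degree at most $d$, with a common denominator. The complex Zariski closure of the image of this rational map is an irreducible variety $\mathcal V$ of some dimension $q\le b$. By Bézout's theorem, its degree is at most $d^b$.

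For $v\in\mathcal V$, consider the $2q$-dimensional volume of the part of $\mathcal V$ within distance $t$ of $v$, divided by the volume of a ball of radius $t$ in $\mathbb R^{2q}$. This ratio lies between $1$ and $\deg\mathcal V$, by Lelong's lower bound and the degree bound for algebraic sets [7].

Let $\mathcal M$ be a maximal $(1/d)$-separated subset of $\mathcal S-S_*$ for $\|\cdot\|_\theta$. Comparing the volumes of disjoint balls gives
$$
\#\{B\in\mathcal M:\|B\|_\theta\le j\}\le d^b(3jd)^{2b},\qquad j=1,2,\dots \tag{17}
$$

*A union bound.* Let $\Xi(B)=2(Z\cdot BY-\operatorname{tr}B)-\frac14|BY|^2$. If $\|B-B'\|_\theta\le1/d$, then
$$|(B-B')Y|\le(1+|Z|)/d,\qquad |\operatorname{tr}(B-B')|\le1.$$
Also $|BY|^2\ge\frac12|B'Y|^2-|(B-B')Y|^2$. So the expectation of the right side of (16) is at most $\mathbb E\max_{B\in\mathcal M}\Xi(B)+C$.

With $M=2B-B^2/4$ and $v=(2I-B/2)B\theta$, we have
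$$\Xi(B)=Z^\top MZ-\operatorname{tr}M+v\cdot Z-\tfrac14\|B\|_\theta^2.$$
For $t>0$ with $2t\|M\|<1$, Gaussian integration gives
$$
\log\mathbb E\,e^{t(Z^\top MZ-\operatorname{tr}M+v\cdot Z)}\le\frac{t^2(\|M\|_F^2+|v|^2/2)}{1-2t\|M\|}.
$$
Here $\|M\|\le9/4$ and $\|M\|_F^2+|v|^2/2\le6\|B\|_\theta^2$. Taking $t=1/100$ yields $\mathbb Ee^{\Xi(B)/100}\le e^{-\|B\|_\theta^2/800}$. By (17) and $b\le d$,
$$
\mathbb E\max_{B\in\mathcal M}\Xi(B)\le100\log\sum_{j\ge1}d^b(3jd)^{2b}e^{-(j-1)^2/800}\le Cb\log(ed).
$$
This proves (a).

### C.2 Lower bound

First take two regularizers on $\mathbb R^p$, with $Q_1=\operatorname{diag}(L^j)_{j\le p}$ and $Q_2=\operatorname{diag}(L^{-j})_{j\le p}$. For $\lambda=(L^{-i-1/2},L^{i-1/2})$, coordinate $j$ has penalty weight $L^{j-i-1/2}+L^{i-j-1/2}$. Hence $S_\lambda\to e_ie_i^\top$ as $L\to\infty$.

Let $a^2=2+\log p$. For large $L$, the oracle risk is at most $1.1$ at each $ae_i$, and it is $0$ at the origin. Give the origin prior mass $0.99$, and give each $ae_i$ mass $0.01/p$. The average oracle risk is at most $0.011$.

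The posterior probability of $ae_1$ is at most $e^{aY_1-a^2/2}/(99p)$. Its mean under $\theta=ae_1$ is at most $e^{a^2}/(99p)<0.1$. By symmetry, the Bayes risk satisfies
$$\mathbb E|\theta|^2-\mathbb E\big[\theta\cdot\mathbb E(\theta\mid Y)\big]\ge0.009\,a^2 .$$
It therefore exceeds the average oracle risk by at least $0.007\log(ep)$.

Finally, split the $d$ coordinates into $\lfloor b/2\rfloor$ blocks, each of size at least $d/b$. Use two regularizers and an independent prior of this form on each block. If $b$ is odd, let the last regularizer be zero. Both the Bayes risks and the oracle risks add over blocks, which proves (b). $\square$
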